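# The Exact Privacy Cost of Instance Optimality in the Add-Remove Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much privacy budget a mechanism must spend on calibration to be as accurate as the best private mechanism that knows the population behind its input. Existing calibration schemes are designed for particular statistics. We allow every output space and every bounded loss of the dataset and the output. First, we reduce all these tasks to one: drawing a private sample from a posterior distribution. Then, for populations with Hölder log-intensity of any smoothness and dimension, we determine the cost exactly. It is $(2+o(1))r_n$, where $r_n$ is the sharp rate, including its constant, of *non-private* estimation in the supremum norm. Slightly more budget makes the excess loss vanish for every task. With slightly less, some task forces asymptotically the largest possible excess loss.

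## 1 Introduction

The accuracy of a differentially private (DP) mechanism (Dwork et al., 2006) depends on how well it is tuned to its input. Centering points, noise scales and candidate outputs are all easier to choose when the population is known. Usually it is not, and learning about it consumes privacy budget.

Takakura (2026) showed that this cost is asymptotically negligible for empirical means, variances and covariances in the add-remove model. His estimators spend a budget of order $n^{-2/5}$ on preliminary estimates and use them to calibrate the main release. They attain the instance-optimal error with its exact constant.

That construction uses two features of moments. The optimal release is known in closed form, and it depends continuously on a few parameters. For quantiles, clustering or synthetic data, the optimal mechanism is generally unknown, and it may depend on the whole population in an irregular way. Substituting an estimated population then comes with no guarantee. This leads to the question we study: *Can every task be self-calibrated with a vanishing budget, and exactly how large must that budget be?*

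We answer both parts for Poisson samples of size of order $n$ whose log-intensity is $s$-Hölder in $d$ dimensions. For every base budget $\varepsilon\ge0$, the necessary and sufficient additional budget is

$$
(2+o(1))\,r_n,\qquad r_n=\Gamma\,H^{\frac d{2s+d}}\left(\frac{2d}{2s+d}\cdot\frac{\log n}{n}\right)^{\frac s{2s+d}}.
$$

Here $H$ is the Hölder constant and $\Gamma=\Gamma(s,d)$ is the optimal recovery constant defined in Section 3.2. For Lipschitz populations in one dimension, the cost is $(2+o(1))(H\log n/n)^{1/3}$.

The contributions are the following.

- We prove that below this threshold some task has excess loss tending to one (Theorem 1).
- We show, for every totally bounded population model, that the worst excess loss over all tasks and base budgets equals the error of private posterior sampling (Theorem 2).
- We construct a pure DP posterior sampler that attains the threshold for every finitely supported prior (Theorem 3). Its main component is an inequality for Lipschitz extensions of likelihoods in convex models.

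The upper bounds are information-theoretic, and we make no claim about running time.

### 1.1 Related Work

**Instance optimality and universal optimality.** Asi and Duchi (2020), McMillan et al. (2022), Dick et al. (2023) and Feldman et al. (2024) compare mechanisms with local benchmarks, up to constant or logarithmic factors. Ghosh et al. (2009) proved that one mechanism for a count is optimal for every prior after remapping. Brenner and Nissim (2010) showed that this fails for more general queries. Closest to our benchmark, Padakandla et al. (2018) obtained asymptotic universal optimality for histogram release on a fixed alphabet. We treat all tasks in a nonparametric model.

**Public data.** Alon et al. (2019) and Bassily et al. (2020) study how public samples reduce the sample complexity of learning and query release. Our benchmark covers unlimited public data from the population, and we measure its value in privacy budget.

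**Techniques.** The privacy of posterior sampling under bounded likelihood ratios is due to Dimitrakakis et al. (2017); see also Wang et al. (2015). Replacing the true parameter by a posterior draw underlies the analysis of Thompson sampling (Russo and Van Roy, 2014). Our duality between losses and total variation follows Le Cam (1964).

The constant in $r_n$ comes from sup-norm estimation (Korostelev, 1993; Donoho, 1994; Korostelev and Nussbaum, 1999). We modify the tails of a likelihood in the spirit of Huber (1964), using the extension formula of McShane (1934). Borgs et al. (2018) and Fitzsimons (2026) use related envelopes to obtain pure DP. Generic extension of a private mechanism doubles its budget, so it does not give the sharp constant here.

## 2 Problem Settings

Records lie in the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and $\mathcal D$ is the space of finite multisets of records. Two datasets are neighbors if they differ by one insertion or deletion.

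**Definition 1 (Differential privacy).** A mechanism, that is, a Markov kernel $A$ from $\mathcal D$ to a measurable space $\mathcal Y$, is $\varepsilon$-DP if $\Pr(A(D)\in S)\le e^\varepsilon\Pr(A(D')\in S)$ for all neighbors $D,D'$ and all measurable $S$. We write $\mathcal A_\varepsilon$ for the class of these mechanisms.

A *task* is an output space $\mathcal Y$ with a measurable loss $\ell:\mathcal D\times\mathcal Y\to[0,1]$. Examples are the rescaled squared error of a bounded statistic, a bounded empirical risk, and the indicator that a synthetic dataset fails an accuracy requirement.

A *model* is a family $(P_\theta)_{\theta\in\Theta}$ of distributions on $\mathcal D$. Put $L(A,\theta)=\mathbb E_{D\sim P_\theta}\,\ell(D,A(D))$. The model is used only to measure accuracy. Privacy is required on all datasets.

**Definition 2 (Oracle risk).** The oracle risk of a task at $\theta$ is

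$$\mathcal R_\varepsilon(\theta)=\inf_{A\in\mathcal A_\varepsilon}L(A,\theta).$$

The competing mechanism may depend on $\theta$ in any way, so no $\varepsilon$-DP mechanism beats this benchmark at any population.

**Definition 3 (Calibration regret and cost).** For an additional budget $\beta\ge0$, let

$$
\operatorname{Reg}(\varepsilon,\beta)=\sup_{\text{tasks}}\ \inf_{M\in\mathcal A_{\varepsilon+\beta}}\ \sup_{\theta\in\Theta}\ \{L(M,\theta)-\mathcal R_\varepsilon(\theta)\}\in[0,1].
$$

The calibration cost at tolerance $\gamma$ is $\beta^*(\varepsilon,\gamma)=\inf\{\beta\ge0:\operatorname{Reg}(\varepsilon,\beta)\le\gamma\}$.

Our main model is the following. Fix $s,H,B>0$ and write $s=l+\alpha$ with an integer $l\ge0$ and $0<\alpha\le1$. For $f\in C^l(\mathbb R^d)$, let

$$[f]_s=\sup_{x\ne y}\frac{|\nabla^lf(x)-\nabla^lf(y)|}{|x-y|^\alpha},$$

where $|\cdot|$ is the Euclidean norm. Functions on $\mathbb T^d$ are identified with periodic functions. The *Hölder model* has the convex parameter set

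$$\Theta=\{\theta:\mathbb T^d\to[0,B]\ :\ [\theta]_s\le H\},$$

and $P_\theta$ is the law of a Poisson process with intensity $ne^{\theta}$. Thus the records are independent with density proportional to $e^\theta$, and the expected dataset size is unknown. A subscript $n$ on $\operatorname{Reg}$ or $\beta^*$ refers to this model.

Constants $c,C>0$ and asymptotic notation may depend on fixed parameters, but never on a prior, task or mechanism.

## 3 Preliminaries

### 3.1 Posterior Sampling

All priors are finitely supported. In the Hölder model, the posterior of a prior $\pi$ is

$$
\pi(\theta\mid D)\propto\pi(\theta)\exp\Big(\sum_{x\in D}\theta(x)-n\int e^\theta\Big).\tag{1}
$$

We use the exponential mechanism (McSherry and Talwar, 2007) in the following form. If each $F_\theta(D)$ changes by at most $\Delta$ between neighbors, then sampling $\theta$ with probability proportional to $e^{F_\theta(D)}$ is $2\Delta$-DP.

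If $p$ is a probability vector, $w\ge0$, and $p^w$ is the normalization of $wp$, then

$$
\operatorname{TV}(p^w,p)\le\sum_\theta p(\theta)\,|w(\theta)-1|.\tag{2}
$$

Indeed, both $\|p^w-wp\|_1$ and $\|wp-p\|_1$ are at most the right side. If $wp=0$, the bound holds for any choice of $p^w$.

### 3.2 Optimal Recovery of Hölder Functions

Define

$$\Gamma=\sup\{f(0):[f]_s\le1,\ \|f\|_{L^2(\mathbb R^d)}\le1\}.$$

With $\nu=d/(2s+d)$, define $h=h_n$ and $r=r_n$ by

$$
nH^2h^{2s+d}=2\nu\log n,\qquad r=\Gamma Hh^s.\tag{3}
$$

Then $h^{-d}=n^{\nu+o(1)}$ and $nh^dr^2\asymp\log n$.

For $s\le1$, the inequality $f(x)\ge f(0)-|x|^s$ shows that the extremal function is $(\Gamma-|x|^s)_+$. Hence

$$\Gamma=\left(\frac{(s+d)(2s+d)}{2s^2\omega_d}\right)^{s/(2s+d)}\qquad(s\le1),$$

where $\omega_d$ is the volume of the unit ball.

The next lemma collects standard facts from optimal recovery. Appendix A proves them.

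**Lemma 1.** We have $0<\Gamma<\infty$, and the following statements hold.

(a) On a cube of side $l+1$, divided into unit cubes $E$, all derivatives of $f$ of order at most $l$ are bounded by $C([f]_s+\max_E|\int_Ef|)$.

(b) For every $\Gamma'<\Gamma$, there is a compactly supported $\phi$ with $[\phi]_s\le1$, $\|\phi\|_2<1$ and $\phi(0)>\Gamma'$.

(c) For every $\eta>0$, there are an even, compactly supported $\mathsf K\in L^2$ and $b_0\ge0$ such that $b_0+\|\mathsf K\|_2\le(1+\eta)\Gamma$ and $|f(0)-\int\mathsf Kf|\le b_0[f]_s$ whenever $[f]_s<\infty$.

Put $s'=\min\{s,1\}$. Part (a) and the chain rule give, for all $\theta\in\Theta$,

$$
[e^\theta]_s\le C,\qquad|\theta(x)-\theta(y)|\le C|x-y|^{s'}.\tag{4}
$$

Since $\operatorname{TV}(P_\theta,P_{\theta'})\le n\|e^\theta-e^{\theta'}\|_1$, the Arzelà–Ascoli theorem shows that the Hölder model is totally bounded in total variation for each $n$.

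## 4 Sharp Lower Bound on the Calibration Cost

We first turn a distribution that cannot be imitated privately into a hard task.

**Lemma 2.** In any model, let $\theta\sim\pi$ and $D\sim P_\theta$. Let $(A_\theta)$ be $\varepsilon$-DP mechanisms with a common finite output space. Then

$$
\operatorname{Reg}(\varepsilon,\beta)\ge\inf_{M\in\mathcal A_{\varepsilon+\beta}}\operatorname{TV}\big((D,M(D)),\,(D,A_\theta(D))\big).
$$

**Theorem 1 (Lower bound).** For every fixed $\varepsilon\ge0$ and $0\le b<2$,

$$\lim_{n\to\infty}\operatorname{Reg}_n(\varepsilon,b\,r_n)=1.$$

*Proof outline.* The population has about $h^{-d}$ bumps with random signs and heights almost $r$. The oracle publishes the signs, which costs it nothing. It spends its budget on randomized reports of which small cells are occupied.

For polynomially many positive bumps, the data happen to suggest a negative sign. Deleting a record near the top of such a bump lowers the log posterior probability of the true sign by almost $2r$. If that record was alone in a cell reported as occupied, the log probability of the reports also falls by $\varepsilon$. An $(\varepsilon+br)$-DP mechanism cannot follow this combined rate of decrease.

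We make enough deletions for the discrepancy to diverge while changing the joint distribution by only $o(1)$. This forces the distance in Lemma 2 to tend to one. Appendix B gives the full proofs. ∎

## 5 Self-Calibration for Arbitrary Tasks

This section constructs mechanisms whose calibration budget has the optimal order. Section 6 refines the construction to obtain the constant.

### 5.1 Reduction to Posterior Sampling

Define the error of private posterior sampling by

$$
\delta(\beta)=\sup_\pi\ \inf_{S\in\mathcal A_\beta}\operatorname{TV}\big((D,S(D)),\,(D,\theta)\big),
$$

where $\theta\sim\pi$, $D\sim P_\theta$, and $S$ takes values in the support of $\pi$.

**Theorem 2 (Characterization of the regret).** For every model that is totally bounded in total variation, and all $\varepsilon,\beta\ge0$,

$$\operatorname{Reg}(\varepsilon,\beta)\le\operatorname{Reg}(0,\beta)=\delta(\beta).$$

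*Proof outline.* Draw $\theta'$ from the posterior and run a nearly optimal mechanism for $\theta'$ on the same dataset. The pairs $(D,\theta')$ and $(D,\theta)$ have the same distribution. The average loss is therefore that of the oracle, however its mechanism depends on the parameter. A private sampler adds at most its total variation error. Convex separation then removes the prior. See Appendix C.1. ∎

It remains to sample from the posterior of an arbitrary prior $\pi$ in the Hölder model.

### 5.2 Two-Phase Sampling Procedure

The procedure has a parameter $T\ge1$.

**Phase 1: Localization.** Divide the torus into $q_0^d$ equal cubes, where $q_0=\lceil1/h\rceil$. Add independent Laplace noise of scale $\sqrt T/r$ to the count in each cube $E$, obtaining $\bar N_E$. For a small constant $c_0$, set

$$
\bar\Theta=\Big\{\theta\in\operatorname{supp}\pi:\ \Big|\bar N_E-n\int_Ee^\theta\Big|\le c_0Tr\,nq_0^{-d}\ \text{ for all }E\Big\}.
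$$

If $\bar\Theta$ is empty, return a fixed element of $\operatorname{supp}\pi$.

**Phase 2: Sampling.** Draw from the posterior (1) restricted to $\bar\Theta$.

### 5.3 Error Analysis and Budget Allocation

**Lemma 3.** There are constants $c_0,T_0>0$ such that the following holds for large $n$ and $T_0\le T\le\log n$. Phase 1 is $(r/\sqrt T)$-DP, the set $\bar\Theta$ always has sup-norm diameter at most $Tr$, and

$$\Pr_\theta(\theta\notin\bar\Theta)\le3n^{1-c\sqrt T}\qquad\text{for every }\theta\in\operatorname{supp}\pi.$$

The proof is in Appendix C.2.

**Proposition 1.** For every $\kappa>0$, there is a constant $b$ such that $\sup_{\varepsilon\ge0}\operatorname{Reg}_n(\varepsilon,b\,r_n)\le n^{-\kappa}$ for large $n$.

*Proof.* Adding a record $x$ multiplies the restricted posterior probability of $\theta$ by $e^{\theta(x)}$ divided by an average of $e^{\theta'(x)}$ over $\bar\Theta$. Hence Phase 2 is $Tr$-DP.

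Given $(D,\bar\Theta)$, the true parameter has distribution $\pi(\cdot\mid D)$. By (2), the sampling error is at most $\Pr(\theta\notin\bar\Theta)$. Take $T$ to be a large constant and apply Lemma 3 and Theorem 2. ∎

## 6 Attaining the Sharp Constant

In Proposition 1, each phase costs a constant multiple of $r$. We now let $T\to\infty$, so that Phase 1 costs $o(r)$. The candidate set can then be much wider than $r$, and we modify the likelihood in Phase 2 to compensate.

### 6.1 Lipschitz Extension in a Convex Model

A term that does not depend on the parameter can be subtracted from a log-likelihood without changing the posterior. We subtract a quadratic whose gradient is a nearly optimal estimator. The gradient of what remains is an estimation error, which is small when the data fit the parameter.

We extend this function to all other data without increasing its Lipschitz constant. The next lemma bounds the weight that the extension adds.

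**Lemma 4 (Extension inequality).** Let $U$ be a convex subset of a Euclidean space, and let $\hat u(X)=o+KX$ with $K$ symmetric. Suppose that $\rho>0$ and $t_i>0$ satisfy

$$
|\hat u(X)_i-u_i|\le t_i\quad\text{for all }i,\text{ whenever }u\in U\text{ and }|X-u|\le\rho.\tag{5}
$$

Write $\|v\|_t=\sum_it_i|v_i|$. For $u\in U$, define

$$
\Phi_u(X)=\langle u-o,X\rangle-\tfrac12\langle X,KX\rangle,\qquad
\tilde\Phi_u(X)=\max_{|Y-u|\le\rho}\{\Phi_u(Y)-\|X-Y\|_t\}.
$$

Then $\tilde\Phi_u$ is $1$-Lipschitz in $\|\cdot\|_t$ and equals $\Phi_u$ on the ball $|X-u|\le\rho$. Moreover, if $|X-u'|\le\rho$ for some $u'\in U$, then

$$
\tilde\Phi_u(X)-\Phi_u(X)\le\tfrac12\big(|X-u|^2-\rho^2\big)_+.\tag{6}
$$

Thus, on data that fit some parameter, the extension never raises the tail of the Gaussian likelihood $e^{-|X-u|^2/2}$ above its boundary value $e^{-\rho^2/2}$. Appendix D.1 proves the lemma.

### 6.2 The Refined Second Phase

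We apply Lemma 4 to small windows of bins and average over all positions of the window. Fix $\eta>0$, take $\mathsf K$ from Lemma 1(c), and put $\mathsf K_h=h^{-d}\mathsf K(\cdot/h)$. Set

$$
T=\log\log n,\qquad J=T^{2/s'},\qquad k=\lceil T^2J\rceil,\qquad\rho=(1+\eta)\sqrt{2\nu\log n}.
$$

Let $q$ be the least multiple of $k$ with $q\ge J/h$. The bins are $E_i=i/q+[-\frac1{2q},\frac1{2q})^d$ for $i\in\mathbb Z_q^d$, and $N_i$ is the number of records in $E_i$.

A *window* is a translate of $\{1,\dots,k\}^d$ in $\mathbb Z_q^d$. There are $q^d$ windows, and each bin lies in $k^d$ of them. They split into $k^d$ tilings of $\mathbb Z_q^d$.

Run Phase 1 with this $T$. If $\bar\Theta$ is nonempty, let $\bar\theta$ be its first element in a fixed ordering. The set

$$\Theta'=\{\theta\in\Theta:\|\theta-\bar\theta\|_\infty\le Tr\}$$

is convex and contains $\bar\Theta$. Define

$$
\lambda_i=n\int_{E_i}e^{\bar\theta},\qquad X_i=\frac{N_i-\lambda_i}{\sqrt{\lambda_i}},\qquad u_i(\theta)=\frac n{\sqrt{\lambda_i}}\int_{E_i}(\theta-\bar\theta)e^{\bar\theta},
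$$

$$
K_{ij}=\int_{E_{j-i}}\mathsf K_h,\qquad o_i=\sqrt{\lambda_i}\,(\mathsf K_h*\bar\theta-\bar\theta)(i/q).
$$

The matrix $K$ is symmetric because $\mathsf K$ is even. Call $i\in I$ *interior* to a window $I$ if row $i$ of $K$ is supported in $I$, and set

$$
t_{I,i}=\begin{cases}(1+\eta)^3\,r\sqrt{\lambda_i}&\text{if }i\text{ is interior to }I,\\ T^{3/2}\,r\sqrt{\lambda_i}&\text{otherwise.}\end{cases}
$$

A subscript $I$ on a vector or matrix denotes its restriction to the coordinates in $I$.

**Lemma 5.** For large $n$, every nonempty $\bar\Theta$ and every window $I$, condition (5) holds for $K_I$, $o_I$, $t_I$, $\rho$ and the convex set $U_I=\{u_I(\theta):\theta\in\Theta'\}$.

Let $\Phi_{I,\theta}$ and $\tilde\Phi_{I,\theta}$ be the functions of Lemma 4 at $u_I(\theta)$. The refined Phase 2 returns $\theta\in\bar\Theta$ with probability proportional to

$$
\pi(\theta\mid D)\,e^{\Psi_\theta(D)},\qquad
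\Psi_\theta(D)=k^{-d}\sum_I(\tilde\Phi_{I,\theta}-\Phi_{I,\theta})(X_I).\tag{7}
$$

We denote the resulting two-phase sampler by $S_\pi$.

### 6.3 Privacy and Optimality

**Proposition 2 (Privacy).** The sampler $S_\pi$ is $(2(1+\eta)^3+o(1))r$-DP.

**Proposition 3 (Accuracy).** Uniformly in $\pi$,

$$\operatorname{TV}\big((D,S_\pi(D)),(D,\theta)\big)\le n^{-2\eta\nu+o(1)}.$$

*Proof outline.* Up to terms that do not affect privacy, the log weight in (7) is an average of Lipschitz functions plus a small discretization term. Its sensitivity is $((1+\eta)^3+o(1))r$.

For accuracy, (6) shows that each window adds expected weight at most $e^{-\rho^2/2}n^{o(1)}$. There are only $n^{\nu+o(1)}$ windows. Appendix D proves Lemma 5 and both propositions. ∎

**Theorem 3 (Exact calibration cost).** For every $b>2$, there is $c>0$ such that

$$\sup_{\varepsilon\ge0}\operatorname{Reg}_n(\varepsilon,b\,r_n)\le n^{-c}$$

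for large $n$. Consequently, for every fixed $\varepsilon\ge0$ and $\gamma\in(0,1)$,

$$
\lim_{n\to\infty}\frac{\beta_n^*(\varepsilon,\gamma)}{r_n}=2.
$$

*Proof.* Choose $\eta$ with $2(1+\eta)^3<b$, and combine Propositions 2 and 3 with Theorem 2. The limit follows from Theorem 1, since the regret is nonincreasing in $\beta$. ∎

**Comparison with moment estimation.** Takakura (2026) gives explicit estimators of three statistics, with guarantees for individual datasets and no sampling assumption. Our guarantees hold in expectation at each population and cover every task, so neither result contains the other. The threshold concerns the hardest task, and a particular statistic may need less.

For squared errors of order $n^{-2}$, the relevant bound is Proposition 1 with $\kappa>2$. Given any bounded statistic and $\varepsilon>0$, it provides one $\varepsilon$-DP estimator whose mean squared error exceeds that of the oracle with budget $\varepsilon-O(r_n)$ by $o(n^{-2})$, at all populations in the model.

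**The value of public data.** Consider a mechanism that is $\varepsilon$-DP in $D$ and also sees an independent public sample from the population. At each $\theta$ it is a member of $\mathcal A_\varepsilon$. By Theorem 3, an additional budget of $(2+o(1))r_n$ therefore replaces a public sample of any size, with vanishing excess loss.

Conversely, the oracle in Theorem 1 needs only to identify one of finitely many populations, which a large enough public sample does. The constant $2$ is thus sharp for this comparison as well.

## 7 Conclusion

In the Hölder model, every bounded-loss task can be self-calibrated with a vanishing privacy budget. The required budget has a sharp threshold at twice the non-private sup-norm rate, whatever the base budget. The upper bound uses one private draw from a modified posterior, and the lower bound shows that no other method is cheaper for all tasks. Efficient implementations for structured classes of tasks remain open.

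## Appendix A. Proof of the Optimal Recovery Lemma

*Proof of Lemma 1.* (a) Let $p$ be the degree-$l$ Taylor polynomial of $f$ at a corner of the cube. On the cube, all derivatives of $f-p$ up to order $l$ are bounded by $C[f]_s$.

The polynomial $x\mapsto\int_{x+[0,1]^d}p$ has the same leading terms as $p$. A polynomial of degree at most $l$ that vanishes on $\{0,\dots,l\}^d$ is zero. Hence $\max_E|\int_Ep|$ is a norm on polynomials of degree at most $l$, and equivalence of norms proves (a).

This gives $\Gamma<\infty$. A small smooth bump gives $\Gamma>0$.

(b) Take $f$ admissible in the definition of $\Gamma$ with $f(0)>\Gamma'$. By (a), its derivatives up to order $l$ are bounded and $\alpha$-Hölder. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi(0)=1$. The product rule gives $[\chi(\cdot/R)f]_s\le1+O(R^{-\alpha})$. Multiply this function by a constant slightly below one and take $R$ large.

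(c) Define $\Gamma_R$ like $\Gamma$, with the $L^2$ norm restricted to the ball $B_R$ of radius $R$. By (a) and Arzelà–Ascoli, near-maximizers have a subsequence that converges locally in $C^l$ as $R\to\infty$. The limit is admissible for $\Gamma$, so $\Gamma_R\downarrow\Gamma$. Fix $R$ with $\Gamma_R\le(1+\eta)\Gamma$.

Consider pairs $(f,g)$ with $[f]_s<\infty$ and $g\in L^2(B_R)$. On the subspace $g=f|_{B_R}$, the functional $f(0)$ is dominated by the seminorm $\Gamma_R\max\{[f]_s,\|g\|_2\}$. By Hahn–Banach, it has a dominated extension $\Lambda(f)+\int_{B_R}\mathsf Kg$.

Domination implies $|\Lambda(f)|\le b_0[f]_s$ with $b_0+\|\mathsf K\|_2\le\Gamma_R$. Since $[\cdot]_s$ is invariant under reflection, we may replace $\mathsf K$ by its even part. ∎

## Appendix B. Proofs of the Lower Bound

### B.1 Existence of a Hard Task

*Proof of Lemma 2.* Let $\tau$ be the infimum in the lemma; we may assume $\tau>0$. All the joint distributions have densities with respect to the marginal law of $D$ times counting measure. Those of $(D,M(D))$ form a convex set at $L^1$ distance $2\tau$ from that of $(D,A_\theta(D))$.

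Hahn–Banach separation gives a measurable $\varphi$ with $|\varphi|\le1$ and

$$\mathbb E\varphi(D,M(D))-\mathbb E\varphi(D,A_\theta(D))\ge2\tau\qquad\text{for all }M\in\mathcal A_{\varepsilon+\beta}.$$

For the loss $\ell=(1+\varphi)/2$, the $\pi$-average of $L(M,\theta)-L(A_\theta,\theta)$ is at least $\tau$. Finally, $L(A_\theta,\theta)\ge\mathcal R_\varepsilon(\theta)$. ∎

### B.2 Proof of Theorem 1

**The prior.** By Lemma 1(b), choose $\phi$ with $2\phi(0)>b\Gamma$. There are $b'>b$ and a cube $\Omega$ around the origin on which $2\phi\ge b'\Gamma$.

Tile the torus by $m\asymp h^{-d}$ equal cubes, called blocks, with centers $x_j$ and side at least a large constant times $h$. Put

$$
\phi_j(x)=Hh^s\phi\Big(\frac{x-x_j}h\Big),\qquad a=Hh^s\|\phi\|_\infty,\qquad\theta_\sigma=a+\sum_{j=1}^m\sigma_j\phi_j,
$$

where $\sigma$ is uniform on $\{-1,1\}^m$.

Each bump has seminorm at most $H$. At points in the supports of different bumps, the values of $\nabla^l\theta_\sigma$ differ by at most $2Hh^\alpha\|\nabla^l\phi\|_\infty$. This is at most $H|x-y|^\alpha$ when the blocks are large enough. Also $0\le\theta_\sigma\le2a$, so $\theta_\sigma\in\Theta$ for large $n$.

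**The oracle.** Divide each $x_j+h\Omega$ into $Q=\lceil n^{1/d}h\rceil^d$ equal cells. The expected count $\mu_E$ in a cell $E$ lies between two positive constants, and $r\sqrt Q\asymp\sqrt{\log n}$.

Independently for each cell, let the report $R_E$ equal the indicator that $E$ is occupied with probability $e^\varepsilon/(1+e^\varepsilon)$, and its complement otherwise. For fixed $\sigma$, the randomized response mechanism $A_\sigma(D)=(\sigma,R)$ is $\varepsilon$-DP. Let $\mathbb P$ be the law of $(D,\sigma,R)$. Under $\mathbb P$, the blocks are independent and identically distributed up to translation.

Let $M$ be any $(\varepsilon+br)$-DP mechanism with the same output space. The law of $(D,M(D))$ has $\mathbb P$-density

$$
G(D,\sigma,R)=\frac{M(\sigma,R\mid D)}{\pi(\sigma\mid D)\,\mathbb P(R\mid D)}.
$$

Its total variation distance from $\mathbb P$ is $1-\mathbb E\min\{G,1\}$. By Lemma 2, it suffices to show that $G\to0$ in $\mathbb P$-probability, uniformly in $M$.

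**Misleading blocks.** Put $n'=ne^a$ and $V=n'\int\phi_j^2$. By (3), $V=(2\|\phi\|_2^2+o(1))\log m$. The posterior makes the signs independent, with log odds

$$S_j=2\sum_{x\in D}\phi_j(x)-2n'\int\sinh\phi_j.$$

Call block $j$ *misleading* if $\sigma_j=1$ and $S_j\le-\sqrt V$, and let $p$ be the probability of this event.

To bound $p$, consider the Poisson law with constant intensity $n'$ on the block, and set $W=\sum_{x\in D}\phi_j(x)-n'\int\phi_j$. Under this law, $W/\sqrt V$ is asymptotically standard normal, because its jumps are at most $a/\sqrt V\to0$ in absolute value.

Since $aV\to0$, we have $S_j=2W+o(1)$. The law given $\sigma_j=1$ has density $\exp(W-V/2+o(1))$ relative to the constant-intensity law. Restricting to $-2\sqrt V\le W\le-\sqrt V$ gives

$$p\ge c\,e^{-V/2-2\sqrt V}=m^{-\|\phi\|_2^2-o(1)}.$$

With $\zeta=(1-\|\phi\|_2^2)/5>0$, we thus have $mp\ge m^{4\zeta}$ for large $n$.

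**The effect of one deletion.** Call a record *removable* if it is alone in a cell whose report is $1$. Delete a removable record from a misleading block $j$, keeping $(\sigma,R)$ fixed. The three factors in $G$ change as follows.

- The probability $\mathbb P(R\mid D)$ is multiplied by $e^{-\varepsilon}$.
- The log odds $S_j$ fall by at least $b'r$. The derivative of $-\log(1+e^{-S})$ is at least $1-e^{-\sqrt V}$ for $S\le-\sqrt V$. Hence $\pi(\sigma\mid D)$ is multiplied by at most $e^{-(1-o(1))b'r}$.
- By privacy, $M(\sigma,R\mid D)$ retains at least the fraction $e^{-\varepsilon-br}$ of its value.

For large $n$, therefore,

$$
G(D\setminus\{x\},\sigma,R)\ge e^{(b'-b)r/2}\,G(D,\sigma,R).\tag{8}
$$

The block remains misleading, and the other removable records remain removable.

**A random set of deletions.** Mark each removable record independently with probability $Q^{-1/2}$. Independently select each misleading block with probability $\xi=m^\zeta/(mp)\le1$. Obtain $D'$ by deleting the marked records in the selected blocks.

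The number of selected blocks is binomial with mean $m^\zeta$, so it is positive with probability $1-o(1)$. Given $\sigma$, the number of marks in a block is a sum of independent Bernoulli variables with total mean of order $\sqrt Q$. Since $Q$ grows polynomially in $n$, a Chernoff bound shows that all blocks have at least $c\sqrt Q$ marks with probability $1-o(1)$. By (8), with probability $1-o(1)$,

$$
G(D',\sigma,R)\ge e^{c\sqrt{\log n}}\,G(D,\sigma,R).\tag{9}
$$

**The deletions barely change the law.** Fix one block. First suppose its marked records are always deleted. The resulting law has density $F=\prod_EF_E$ relative to the original law, where

$$
F_E=\begin{cases}1-Q^{-1/2}&\text{if }R_E=1\text{ and }E\text{ holds exactly one record},\\ 1+e^\varepsilon\mu_EQ^{-1/2}&\text{if }R_E=1\text{ and }E\text{ is empty},\\ 1&\text{otherwise.}\end{cases}
$$

Given the sign, these $Q$ factors are independent, have mean one, and equal $1+O(Q^{-1/2})$. Hence every fixed positive integer moment of $F$ is bounded.

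Now restrict the original law to the event that the block is misleading, and then delete the marked records. Let $f$ be the density of the resulting measure. It satisfies $0\le f\le F$ and $\mathbb Ef=p$. Splitting at $F=m^\zeta$ gives, for large $n$,

$$\mathbb Ef^2\le m^\zeta p+m^{-1}\,\mathbb EF^{2+\lceil1/\zeta\rceil}\le2m^\zeta p.$$

The law of this block in $(D',\sigma,R)$ has density $1+\xi(f-\mathbf 1_{\text{misleading}})$. Its $\chi^2$ divergence from the original law is at most

$$\xi^2(\mathbb Ef^2+p)\le3\xi^2m^\zeta p\le3m^{-1-\zeta}.$$

The blocks remain independent, so the total $\chi^2$ divergence is at most $e^{3m^{-\zeta}}-1$. Thus the law of $(D',\sigma,R)$ is within $o(1)$ of $\mathbb P$ in total variation.

Combining this with (9), Markov's inequality and $\mathbb EG=1$, we obtain for every $\tau>0$

$$
\mathbb P(G>\tau)\le\mathbb P\big(G>\tau e^{c\sqrt{\log n}}\big)+o(1)\le\tau^{-1}e^{-c\sqrt{\log n}}+o(1).
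$$

The error terms do not depend on $M$. ∎

## Appendix C. Proofs for Self-Calibration

### C.1 Reduction to Posterior Sampling

*Proof of Theorem 2.* Fix a task and $\zeta>0$. Choose a finite $\zeta$-net $\Theta_0\subset\Theta$ in total variation. For each $\theta\in\Theta_0$, choose $A_\theta\in\mathcal A_\varepsilon$ with $L(A_\theta,\theta)\le\mathcal R_\varepsilon(\theta)+\zeta$.

Given a prior $\pi$ on $\Theta_0$, take a $\beta$-DP sampler $S$ with error at most $\delta(\beta)+\zeta$. By adaptive composition, $M_\pi(D)=A_{S(D)}(D)$ is $(\varepsilon+\beta)$-DP. The function $(D,\theta')\mapsto\mathbb E[\ell(D,A_{\theta'}(D))\mid D]$ takes values in $[0,1]$. Comparing its expectations under $(D,S(D))$ and $(D,\theta)$ gives

$$
\sum_\theta\pi(\theta)\{L(M_\pi,\theta)-\mathcal R_\varepsilon(\theta)\}\le\delta(\beta)+2\zeta.\tag{10}
$$

The vectors $(L(M,\theta)-\mathcal R_\varepsilon(\theta))_{\theta\in\Theta_0}$ with $M\in\mathcal A_{\varepsilon+\beta}$ form a convex set, because mixtures preserve privacy. Suppose this set misses the open convex set $\{v:\max_\theta v_\theta<\delta(\beta)+3\zeta\}$. A separating hyperplane then has a nonnegative normal. Normalizing it gives a prior that contradicts (10).

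Hence one mechanism has excess loss below $\delta(\beta)+3\zeta$ on all of $\Theta_0$. Both $L(M,\cdot)$ and $\mathcal R_\varepsilon(\cdot)$ are $1$-Lipschitz in total variation, so its excess loss on $\Theta$ is at most $\delta(\beta)+5\zeta$. This proves $\operatorname{Reg}(\varepsilon,\beta)\le\delta(\beta)$.

For the converse, apply Lemma 2 with $\varepsilon=0$ and the constant mechanisms $A_\theta\equiv\theta$, and take the supremum over $\pi$. ∎

### C.2 Analysis of the First Phase

*Proof of Lemma 3.* The vector of counts has $\ell_1$-sensitivity one, which gives the privacy claim.

For $\theta,\theta'\in\bar\Theta$, the average of $e^\theta-e^{\theta'}$ over each cube has absolute value at most $2c_0Tr$. Rescaling Lemma 1(a) and using (4) gives

$$\|e^\theta-e^{\theta'}\|_\infty\le C(h^s+c_0Tr)\le Tr,$$

if $c_0$ is small and $T_0$ is large. Since $\theta,\theta'\ge0$, it follows that $\|\theta-\theta'\|_\infty\le Tr$.

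If the true parameter is excluded, then in some cube either the Poisson fluctuation or the Laplace noise exceeds $c_0Tr\,nq_0^{-d}/2$ in absolute value. By Bernstein's inequality and $Tr\le1$, the first event has probability at most $2\exp(-cT^2r^2nh^d)$. The second has probability at most $\exp(-c\sqrt T\,r^2nh^d)$. Use $r^2nh^d\asymp\log n$ and take a union bound over the $q_0^d\le n$ cubes. ∎

## Appendix D. Proofs for the Refined Sampler

### D.1 The Extension Inequality

*Proof of Lemma 4.* Since $K$ is symmetric, $\nabla\Phi_u=u-\hat u$. By (5), $\Phi_u$ is $1$-Lipschitz in $\|\cdot\|_t$ on the ball of radius $\rho$ around $u$. The first two claims follow. For (6), we may assume $|X-u|>\rho$.

Let $Y$ attain the maximum defining $\tilde\Phi_u(X)$. Move $Y$ to the last point of the segment from $Y$ to $X$ that lies in the ball. By the Lipschitz property, it remains a maximizer. Now $|Y-u|=\rho$ and $\langle Y-u,X-Y\rangle\ge0$, so

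$$
|X-Y|^2\le|X-u|^2-\rho^2.\tag{11}
$$

Similarly, move $u'$ to the last point of the segment from $u'$ to $u$ that lies within distance $\rho$ of $X$. It remains in $U$ by convexity. Now $|X-u'|=\rho$ and $\langle X-u',u'-u\rangle\ge0$, so

$$
|u'-u|^2\le|X-u|^2-\rho^2.\tag{12}
$$

Because $\Phi_u$ is quadratic, the trapezoid rule for its gradient is exact. Thus

$$
\begin{aligned}
\Phi_u(Y)-\Phi_u(X)&=\tfrac12\langle\hat u(Y)-u,X-Y\rangle+\tfrac12\langle\hat u(X)-u',X-Y\rangle+\tfrac12\langle u'-u,X-Y\rangle\\
&\le\|X-Y\|_t+\tfrac12|u'-u|\,|X-Y|,
\end{aligned}
$$

where we applied (5) to the pairs $(u,Y)$ and $(u',X)$. Subtract $\|X-Y\|_t$ and use (11) and (12). ∎

### D.2 Accuracy of the Window Estimators

*Proof of Lemma 5.* Fix $\theta\in\Theta'$ and put $g=\theta-\bar\theta$. Then $g_i=u_i(\theta)/\sqrt{\lambda_i}$ is a weighted average of $g$ over $E_i$. The map $\theta\mapsto u(\theta)$ is affine, so $U_I$ is convex.

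The function $y\mapsto g(hy)$ has sup norm at most $Tr$ and seminorm $O(r)$. Lemma 1(a) gives $|g(x)-g(y)|\le CTr(|x-y|/h)^{s'}$. Since $qh\ge J$,

$$
|g(x)-g_i|\le Cr/T\qquad(x\in E_i).\tag{13}
$$

Every row of $K$ satisfies

$$\sum_j|K_{ij}|\le\|\mathsf K\|_1,\qquad\sum_jK_{ij}^2\le(qh)^{-d}\|\mathsf K\|_2^2,$$

the latter by Cauchy–Schwarz in each bin. Also $\lambda_i\ge nq^{-d}$, and (3) gives $\rho=(1+\eta)Hh^s\sqrt{nh^d}$. Hence, for every vector $v$ on $I$ with $|v|\le\rho$,

$$
|(K_Iv)_i|\le(1+\eta)\|\mathsf K\|_2\,Hh^s\sqrt{\lambda_i}.\tag{14}
$$

Suppose $i$ is interior to $I$. By (4), $\lambda_j/\lambda_i=1+O(h^{s'})$ whenever $K_{ij}\ne0$. Together with (13), this gives

$$(K_Iu_I)_i=\sqrt{\lambda_i}\,\{(\mathsf K_h*g)(i/q)+o(r)\}.$$

By the definition of $o_i$ and Lemma 1(c),

$$
|o_i+(K_Iu_I)_i-u_i|=\sqrt{\lambda_i}\,\big|(\mathsf K_h*\theta-\theta)(i/q)+o(r)\big|\le\sqrt{\lambda_i}\,\{b_0Hh^s+o(r)\}.
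$$

Adding (14) bounds the left side of (5) by $((1+\eta)^2+o(1))r\sqrt{\lambda_i}$, which is at most $t_{I,i}$ for large $n$.

If $i$ is not interior, each of $|o_i|$, $|u_i|$, $|(K_Iu_I)_i|$ and the right side of (14) is $O(Tr\sqrt{\lambda_i})$. Their sum is again at most $t_{I,i}$ for large $n$. ∎

### D.3 Privacy Analysis

*Proof of Proposition 2.* Phase 1 costs $r/\sqrt T=o(r)$. Fix a nonempty output $\bar\Theta$.

Each bin lies in $k^d$ windows. Up to a term that does not depend on $\theta$, we therefore have

$$k^{-d}\sum_I\Phi_{I,\theta}(X_I)=\langle u(\theta),X\rangle=\sum_ig_i(N_i-\lambda_i).$$

By (1), the logarithm of the weight in (7) is

$$
\sum_i\sum_{x\in D\cap E_i}(g(x)-g_i)+k^{-d}\sum_I\tilde\Phi_{I,\theta}(X_I),\tag{15}
$$

plus a term depending only on $\theta$ and a term depending only on $D$. The last term cancels on normalization.

Add a record in $E_i$ to an arbitrary dataset. By (13), the first part of (15) changes by $O(r/T)$. The coordinate $X_i$ increases by $\lambda_i^{-1/2}$, so by Lemma 4 the second part changes by at most

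$$k^{-d}\sum_{I\ni i}t_{I,i}/\sqrt{\lambda_i}.$$

Row $i$ of $K$ is supported within $O(qh)=O(J)$ bins of $i$. Thus $i$ is interior to all but a fraction $O(J/k)=O(T^{-2})$ of the windows containing it. The last display is at most $((1+\eta)^3+O(T^{-1/2}))r$. The exponential mechanism bound and adaptive composition complete the proof. ∎

### D.4 Error Analysis

*Proof of Proposition 3.* Draw $\theta\sim\pi$ and $D\sim P_\theta$, and run Phase 1. Let $\mathcal G$ be the event that some $\theta'\in\bar\Theta$ satisfies $|X_I-u_I(\theta')|\le\rho$ for all windows. This event is determined by $(D,\bar\Theta)$. Given that pair, $\theta$ has distribution $\pi(\cdot\mid D)$. By (2), the total variation error is at most

$$
\mathbb E\Big[\mathbf 1_{\mathcal G^c}+\mathbf 1_{\mathcal G}\,\big|\mathbf 1_{\{\theta\in\bar\Theta\}}e^{\Psi_\theta(D)}-1\big|\Big].\tag{16}
$$

**Removing the dependence on Phase 1.** Put $\mu_i=n\int_{E_i}e^\theta$ and $Z_i=(N_i-\mu_i)/\sqrt{\mu_i}$. Given $\theta$, the $Z_i$ are independent. Define

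$$
V_I=\tfrac12\big(|Z_I|^2+1-\rho^2\big)_+\,\mathbf 1\Big\{\max_{i\in I}|Z_i|\le\log n\Big\},\qquad\bar V=k^{-d}\sum_IV_I.
$$

If $\theta\in\bar\Theta$, then $\mu_i=\lambda_i(1+g_i+O(T^2r^2))$. Since $r\sqrt{\lambda_i}=O(\sqrt{\log n})$, we get

$$
X_i-u_i(\theta)=(1+O(Tr))Z_i+O(T^2r\sqrt{\log n}).\tag{17}
$$

If also $\max_i|Z_i|\le\log n$, then for large $n$ and every $I$,

$$
|X_I-u_I(\theta)|^2\le|Z_I|^2+1,\tag{18}
$$

because $r$ decays polynomially while $k$ and $T$ are polynomial in $\log\log n$.

Let $\mathcal B$ be the event that $\theta\notin\bar\Theta$, or $\max_i|Z_i|>\log n$, or some $V_I$ is positive. Outside $\mathcal B$, (18) shows that $\mathcal G$ holds and $\Psi_\theta(D)=0$. The integrand in (16) then vanishes.

On $\mathcal G\cap\{\theta\in\bar\Theta\}$, we have $|X_i-u_i(\theta)|\le\rho+2Tr\sqrt{\lambda_i}=o(\log n)$. Hence $\max_i|Z_i|\le\log n$ by (17). Inequalities (6) and (18) now give $\Psi_\theta(D)\le\bar V$. It follows that (16) is at most

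$$
\Pr(\mathcal B)+\mathbb Ee^{\bar V}-1.\tag{19}
$$

**One window.** Condition on $\theta$. The means $\mu_i\ge nq^{-d}$ grow polynomially in $n$. For large $n$, Bernstein's inequality therefore gives

$$\Pr(|Z_i|\ge y)\le4e^{-y^2/2}\qquad(0\le y\le\log n).$$

Integrating this bound yields $\mathbb E[e^{Z_i^2/2};|Z_i|\le\log n]\le1+2\log^2n$. By independence,

$$
\mathbb E[e^{V_I};V_I>0]\le\gamma_n:=e^{(1-\rho^2)/2}(1+2\log^2n)^{k^d}=n^{-(1+\eta)^2\nu+o(1)}.
$$

In particular, $\Pr(V_I>0)\le\gamma_n$ and $\mathbb Ee^{V_I}\le1+\gamma_n$.

**All windows.** The variable $\bar V$ is the average, over the $k^d$ tilings, of the sum of $V_I$ within a tiling. The terms within one tiling are independent given $\theta$. Convexity of the exponential gives

$$\mathbb Ee^{\bar V}\le(1+\gamma_n)^{q^d}.$$

Lemma 3 and a union bound give

$$\Pr(\mathcal B)\le3n^{1-c\sqrt T}+4q^de^{-(\log n)^2/2}+q^d\gamma_n.$$

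Finally, $q^d=n^{\nu+o(1)}$ and $T\to\infty$. Substituting into (19) bounds the error by $n^{-2\eta\nu+o(1)}$, uniformly in $\pi$. ∎
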